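\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\Ga}{\bm{\Gamma}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\begin{document}
\title{Asymptotic normality of feasible generalized least squares estimators and uniform Donsker classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
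\maketitle

\begin{abstract}
In a linear regression with stationary errors, any consistent estimator of a working autoregression can be substituted into the generalized least squares estimator without changing its limit law. We ask which other families of working spectral densities have this property for all regressors that satisfy the Grenander conditions. For errors with sub-Gaussian innovations, we prove that a compact family has it if and only if it is a uniform Donsker class, and we give a local criterion for arbitrary families. The answer is the same in the time and frequency domains, and the tail assumption cannot be weakened. When the working density is unrestricted, we find the exact rate at which it must be estimated. Here the two domains differ: for the estimation of a mean, the time domain requires the rate $o(1/\log T)$ and the frequency domain requires none.
\end{abstract}

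\section{Introduction}

Let $Y_t=\mathbf{x}_t^\top\be+U_t$ for $t\in[T]=\{1,\dots,T\}$, where the regressors $\mathbf{x}_t=(x_{1t},\dots,x_{dt})^\top$ are non-random and the errors $U_t$ are centered and covariance stationary. In matrix form, $\y_T=\X_T\be+\bu_T$.

Write $\mathcal{C}$ for the real, even, continuous, $2\pi$-periodic functions, with the supremum norm $\|\cdot\|_\infty$, and $\mathcal{C}_+$ for the strictly positive ones. For $g\in\mathcal{C}$, define the $T\times T$ Toeplitz and circulant matrices
\[
[\La_T(g)]_{st}=\frac{1}{2\pi}\int_{-\pi}^{\pi}g(\omega)e^{\iota(s-t)\omega}\,\mathrm{d}\omega,\qquad
[\Ga_T(g)]_{st}=\frac1T\sum_{j=1}^Tg(\omega_j)e^{\iota(s-t)\omega_j},
\]
where $\iota^2=-1$ and $\omega_j=2\pi j/T$. Both are real and symmetric, with eigenvalues in $[\min g,\max g]$. We scale spectral density functions (SDFs) so that errors with SDF $f_u$ have covariance matrix $\La_T(f_u)$.

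A working SDF $g\in\mathcal{C}_+$, which need not equal $f_u$, gives the generalized least squares (GLS) estimator
\[
\hat\be_T(g)=\left(\X_T^\top\M_T(g)^{-1}\X_T\right)^{-1}\X_T^\top\M_T(g)^{-1}\y_T .
\]
The choice $\M_T=\La_T$ yields the time-domain estimator $\tilde\be_T(g)$, and $\M_T=\Ga_T$ yields the frequency-domain estimator $\bar\be_T(g)$ of Hannan (1973). Statements about $\M_T$ and $\hat\be_T$ apply to both.

Put $s_{iT}^2=\sum_{t\le T}x_{it}^2$, $\bS_T=\mathrm{diag}(s_{1T},\dots,s_{dT})$, and $\Z_T=\X_T\bS_T^{-1}$. We call $\{\mathbf{x}_t\}_{t\ge1}$ a \emph{Grenander design} if it meets the conditions of Grenander (1954):
\begin{description}
\item[{[Gren1]}] $s_{iT}\to\infty$ for each $i$;
\item[{[Gren2]}] $x_{iT}/s_{iT}\to0$ for each $i$;
\item[{[Gren3]}] for each $k\ge0$, the matrix with entries $(s_{iT}s_{jT})^{-1}\sum_{t\le T-k}x_{it}x_{j,t+k}$ has a limit $\mathbf{R}(k)$;
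\item[{[Gren4]}] $\mathbf{R}(0)$ is invertible.
\end{description}
Its regression spectrum is the matrix measure $\mathbf{H}$ with $\mathbf{R}(k)=\int e^{\iota k\omega}\mathrm{d}\mathbf{H}(\omega)$. Nguyen (2019) imposed four further conditions on the errors and on a fixed working SDF $f_v$.
\begin{description}
\item[{[Main1]}] $U_t=\sum_{i\in\mathbb{Z}}\theta_iE_{t-i}$, where the $E_t$ are independent with mean zero and variance $\sigma^2$, $\sum_i|\theta_i|<\infty$, and $f_u(\omega)=\sigma^2|\sum_i\theta_ie^{-\iota i\omega}|^2>0$ everywhere.
\item[{[Main2]}] The variables $E_t^2$ are uniformly integrable.
\item[{[Main3]}] $f_v\in\mathcal{C}_+$.
\item[{[Main4]}] The Fourier coefficients $\eta_i$ of $f_v$ satisfy $\sum_{i\ge1}i|\eta_i|<\infty$.
\end{description}
He showed that $\bS_T[\tilde\be_T(f_v)-\be]$ is then asymptotically $\mathrm{N}(\mathbf{0},\mathbf{C}_v)$, where
\[
\mathbf{C}_v=\left[\int\frac{\mathrm{d}\mathbf{H}}{f_v}\right]^{-1}\int\frac{f_u}{f_v^2}\,\mathrm{d}\mathbf{H}\left[\int\frac{\mathrm{d}\mathbf{H}}{f_v}\right]^{-1}.
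\]
This is the limit that Hannan (1973) had found for $\bar\be_T(f_v)$.

In practice, $f_v$ is replaced by an estimator $\hat f_T$ computed from the same data. One hopes that the resulting feasible GLS (FGLS) estimator satisfies
\begin{equation}\label{goal}
\bS_T\big[\hat\be_T(\hat f_T)-\be\big]\overset{\mathcal{L}}{\longrightarrow}\mathrm{N}(\mathbf{0},\mathbf{C}_v).
\end{equation}
Building on Amemiya (1973), Nguyen (2019, Sec.~3.2) observed that \emph{any} consistent estimator will do when the working model is an autoregression of fixed order. He attributed this to the banded inverse covariance matrix and conjectured an extension to other parametric families with banded inverses.

We ask exactly which working models behave in this way. Say that a family $\G\subset\mathcal{C}_+$ is \emph{stable at} $f_v\in\G$ if (\ref{goal}) holds for every Grenander design and every sequence of $\G$-valued estimators such that $\|\hat f_T-f_v\|_\infty\to0$ in probability. Stability is what allows one to fit, tune and select a working model by any consistent method, with no further analysis.

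For sub-Gaussian innovations, Theorem~\ref{main} characterizes stability by a Gaussian width. In particular, a compact family is stable at all of its points if and only if it is a uniform Donsker class. This means that the empirical process indexed by $\G$, for an independent sample from a law $P$ on $[0,\pi]$, converges to its Gaussian limit uniformly in $P$. For $\G=\mathcal{C}_+$, consistency is not enough, and Theorem~\ref{rate} identifies the rate that is needed.

Earlier work on (\ref{goal}) gives sufficient conditions, usually for a particular $\hat f_T$. Autoregressions of growing order are treated by Amemiya (1973) and Kapetanios and Psaradakis (2016), and smoothed periodograms by Robinson (1991) and Hidalgo and Robinson (2002). Ing et al.\ (2016) study FGLS based on banded Cholesky factors. For panel data, Bai et al.\ (2021) stress that a rate of convergence for the covariance matrix does not by itself justify FGLS. We know of no earlier necessary and sufficient condition on the working family or on the rate.

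Donsker conditions are a standard \emph{sufficient} device for handling estimated nuisance functions (Andrews, 1994), and entropy conditions on functions of frequency appear in Dahlhaus (1988). Our problem differs in two respects. The condition turns out to be necessary. Also, the time-domain estimator is not an average of the nuisance function, but depends on it through the inverse of a matrix of growing size. We control the inverse by combining the chain rule of Maurer (2016) with a repeated-squaring argument from the theory of Banach algebras (Brandenburg, 1975; Gr\"ochenig and Klotz, 2013).

Section 2 contains the two theorems and their proofs. Section 3 examines the tail assumption, particular families, and the relation between the two domains. The results that we quote are stated in the Appendix.

\section{Main results}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\bxi$ for a standard normal vector. For $\y\in\mathbb{R}^T$, put $y(\omega)=\sum_ty_te^{\iota t\omega}$. An integral with no stated measure is taken against $\mathrm{d}\omega/2\pi$ on $[-\pi,\pi]$. Positive constants $c$ and $C$ may change from line to line, but never depend on $T$. Suprema over subsets of $\mathcal{C}$ are taken along countable dense subsets. We use the representation
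\[
\bS_T[\hat\be_T(g)-\be]=\Q_T(g)^{-1}\w_T(g),
\]
where $\Q_T(g)=\Z_T^\top\M_T(g)^{-1}\Z_T$ and $\w_T(g)=\Z_T^\top\M_T(g)^{-1}\bu_T$.

Since our functions are even, we identify symmetric probability measures on the circle with probability measures $P$ on $[0,\pi]$. Let $G_P$ be the centered Gaussian process with $\E\,G_P(\mu)G_P(\nu)=\int\mu\nu\,\mathrm{d}P$. The \emph{uniform Gaussian width} of $\mathcal{M}\subset\mathcal{C}$ is
\[
W(\mathcal{M})=\sup_P\ \E\sup_{\mu\in\mathcal{M}}|G_P(\mu)|.
\]
Part of Theorem~\ref{main} uses the following strengthening of [Main2].
\begin{description}
\item[{[Subg]}] There is a $K_0<\infty$ such that $\E e^{\lambda E_t}\le e^{K_0\lambda^2}$ for all $t$ and all real $\lambda$.
\end{description}

We begin with a fixed working SDF. The first lemma gives the joint convergence that we need, and shows that [Main4] is not required for it.

\begin{lem}\label{fixed}
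Under [Gren1]--[Gren4] and [Main1]--[Main2], the vectors $\w_T(g)$, for finitely many $g\in\mathcal{C}_+$, converge jointly to centered normal vectors with cross-covariances $\int f_u(gg')^{-1}\mathrm{d}\mathbf{H}$. Also, $\Q_T(g)\to\int g^{-1}\mathrm{d}\mathbf{H}$. In particular, (\ref{goal}) holds for $\hat f_T=f_v\in\mathcal{C}_+$.
\end{lem}

\begin{proof}
Call a sequence $\z_T\in\mathbb{R}^T$ diffuse if $\|\z_T\|$ is bounded and its largest absolute entry tends to zero. The columns of $\Z_T$ are diffuse by [Gren1] and [Gren2].

Let $q$ be a cosine polynomial. Then $\Ga_T(q)$ has bounded absolute row sums, and $\La_T(q)-\Ga_T(q)$ has a bounded number of non-zero entries, all bounded. So for diffuse $\z_T$, the sequence $\Ga_T(q)\z_T$ is diffuse and $\|[\La_T(q)-\Ga_T(q)]\z_T\|\to0$. Moreover, $\Z_T^\top\La_T(q)\Z_T\to\int q\,\mathrm{d}\mathbf{H}$ by [Gren3]. These three facts extend to all $q\in\mathcal{C}$ by uniform approximation. Since $\Ga_T(q)\Ga_T(q')=\Ga_T(qq')$, we obtain
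\begin{equation}\label{equiv}
[\La_T(g)^{-1}-\Ga_T(g)^{-1}]\z_T=\La_T(g)^{-1}[\Ga_T(g)-\La_T(g)]\,\Ga_T(1/g)\z_T\longrightarrow\mathbf{0}
\end{equation}
in norm. Toeplitz matrices may therefore be replaced by circulants in $\Q_T(g)$ and in $\Z_T^\top\M_T(g)^{-1}\La_T(f_u)\M_T(g')^{-1}\Z_T$. This gives the stated limits.

A fixed linear combination of coordinates of the $\w_T(g)$ is the inner product of $\bu_T$ with a diffuse sequence. As $\sum_i|\theta_i|<\infty$, it equals $\sum_ka_{Tk}E_k$, where $\sum_ka_{Tk}^2$ is bounded and $\sup_k|a_{Tk}|\to0$. Lindeberg's condition follows from [Main2].
\end{proof}

\begin{lem}\label{reduce}
Assume [Gren1]--[Gren4] and [Main1]--[Main3]. Let $\mathcal{H}_T\subset\mathcal{C}_+$ contain $f_v$, with $\sup_{g\in\mathcal{H}_T}\|g-f_v\|_\infty\to0$. Then (\ref{goal}) holds for all estimators that lie in $\mathcal{H}_T$ with probability tending to one if and only if
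\begin{equation}\label{score}
\sup_{g\in\mathcal{H}_T}\|\w_T(g)-\w_T(f_v)\|\overset{\mathbb{P}}{\longrightarrow}0 .
\end{equation}
If (\ref{score}) fails, then (\ref{goal}) fails for an $\mathcal{H}_T$-valued function of the ordinary least squares residuals.
\end{lem}

\begin{proof}
Put $\De_T(g)=\bS_T[\hat\be_T(g)-\hat\be_T(f_v)]$. Then
\[
\Q_T(g)\De_T(g)=\w_T(g)-\w_T(f_v)+[\Q_T(f_v)-\Q_T(g)]\,\Q_T(f_v)^{-1}\w_T(f_v).
\]
Uniformly on $\mathcal{H}_T$, the last term is $o_{\mathbb{P}}(1)$, and the eigenvalues of $\Q_T(g)$ lie in $[c,C]$ for large $T$. Thus (\ref{score}) is equivalent to $\sup_{\mathcal{H}_T}\|\De_T\|=o_{\mathbb{P}}(1)$, which implies (\ref{goal}) by Lemma~\ref{fixed}.

If (\ref{score}) fails, there is a signed coordinate vector $\mathbf{e}$ such that $D_T=\sup_{\mathcal{H}_T}\mathbf{e}^\top\De_T\ge0$ is not $o_{\mathbb{P}}(1)$. Enumerate a dense subset of $\mathcal{H}_T$, starting with $f_v$. Let $\hat f_T$ be its first element with $\mathbf{e}^\top\De_T(\hat f_T)\ge D_T/2$. This is a function of the residuals, since $\De_T$ is unchanged when a vector in the column space of $\X_T$ is added to $\y_T$.

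The sequence $a_T=\mathbf{e}^\top\bS_T[\hat\be_T(f_v)-\be]$ converges in law. Under (\ref{goal}), $a_T+\mathbf{e}^\top\De_T(\hat f_T)$ would have the same limit, and hence $\E[\arctan(a_T+D_T/2)-\arctan a_T]\to0$. As $a_T$ is tight, this forces $D_T=o_{\mathbb{P}}(1)$, a contradiction.
\end{proof}

The next lemma is the main step. It shows that matrix inversion increases the uniform Gaussian width by at most a constant factor, whatever the sample size.

\begin{lem}\label{key}
Let $\kappa>1$, and let $\G\subset\mathcal{C}_+$ contain $f_v$ and consist of functions with values in $[1/\kappa,\kappa]$. For every $T$ and every unit vector $\z\in\mathbb{R}^T$,
\begin{equation}\label{width}
\E\sup_{g\in\G}\left|\bxi^\top[\M_T(g)^{-1}-\M_T(f_v)^{-1}]\z\right|\le C_\kappa W(\G-f_v),
\end{equation}
where $C_\kappa$ depends only on $\kappa$. Under [Main1] and [Subg], it follows that
\[
\E\sup_{g\in\G}\|\w_T(g)-\w_T(f_v)\|\le C\,W(\G-f_v),
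\]
where $C$ depends only on $\kappa$, $d$, $K_0$, and $\sum_i|\theta_i|$.
\end{lem}

\begin{proof}
By monotone convergence, we may take $\G$ finite. For a function $\A$ from $\G$ to the $T\times T$ matrices, put $\A^\circ(g)=\A(g)-\A(f_v)$ and
\[
|\A|=\max_g\|\A(g)\|,\qquad[\A]=\sup_{\|\z\|\le1}\E\max_g|\bxi^\top\A^\circ(g)\z| .
\]
We claim that the seminorm $[\,\cdot\,]$ obeys a product rule with an absolute constant $K_1\ge1$:
\begin{equation}\label{leibniz}
[\A\B]\le K_1\big(|\A|\,[\B]+[\A]\,|\B|\big).
\end{equation}
To see this, write $(\A\B)^\circ=\A(f_v)\B^\circ+\A^\circ\B(f_v)+\A^\circ\B^\circ$. The first term contributes at most $|\A|[\B]$, by Lemma~\ref{gauss}(a) applied to the vectors $\pm\B^\circ(g)\z$. The second contributes at most $[\A]|\B|$, by definition.

For the third term, apply Lemma~\ref{maurer} with $\mathcal{Y}=\{\B^\circ(g)\z:g\in\G\}$, $\y_0=\mathbf{0}$, and the linear maps $\mathcal{F}=\{\pm\A^\circ(g):g\in\G\}$. In the notation of that lemma, $L\le2|\A|$, $\gamma(\mathcal{Y})\le[\B]$, $D\le2|\B|$, and $R\le[\A]$. So (\ref{leibniz}) holds with $K_1=2K+1$.

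Now take $\A(g)=\mathbf{I}-\M_T(g)/\kappa$, so that $|\A|\le\rho=1-\kappa^{-2}$. We have
\[
[\A^k]\le(2K_1)^m\rho^{k-1}[\A]\qquad(1\le k\le2^m).
\]
This follows by induction on $m$: for $k\ge2$, write $k=k_1+k_2$ with $1\le k_1,k_2\le2^{m-1}$, and use (\ref{leibniz}). With $b=\log_2(2K_1)$, we get $[\A^k]\le(2k)^b\rho^{k-1}[\A]$. Since $\M_T^{-1}=\kappa^{-1}\sum_{k\ge0}\A^k$,
\[
[\M_T^{-1}]\le\kappa^{-2}\sum_{k\ge1}(2k)^b\rho^{k-1}\,[\M_T]=C_\kappa[\M_T].
\]

It remains to bound $[\M_T]$. For a unit vector $\z$ and $\mu\in\mathcal{C}$, Bessel's inequality gives $\|\M_T(\mu)\z\|^2\le\int\mu^2\,\mathrm{d}P$. Here the probability measure $P$ is $|z(\omega)|^2\mathrm{d}\omega/2\pi$ in the Toeplitz case, and has masses $|z(\omega_j)|^2/T$ at the $\omega_j$ in the circulant case. As $\M_T$ is linear, Lemma~\ref{gauss}(a), applied to the functions $\pm(g-f_v)$, gives $[\M_T]\le W(\G-f_v)$. This proves (\ref{width}). The last assertion follows from Lemma~\ref{moments}(b), applied to each column of $\Z_T$.
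\end{proof}

\begin{thm}\label{main}
Assume [Main1] and [Subg]. Let $f_v\in\G\subset\mathcal{C}_+$, and put $\G_\delta=\{g\in\G:\|g-f_v\|_\infty\le\delta\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\G$ is stable at $f_v$ for the time-domain estimator.
\item[(ii)] $\G$ is stable at $f_v$ for the frequency-domain estimator.
\item[(iii)] $W(\G_\delta-f_v)\to0$ as $\delta\to0$.
\end{enumerate}
If $\G$ is compact, these conditions hold at every $f_v\in\G$ if and only if $\G$ is a uniform Donsker class on $[0,\pi]$.

The necessity of (iii) requires only [Main1] and [Main2]. When (iii) fails, (\ref{goal}) already fails for a design with a single bounded regressor.
\end{thm}

\begin{proof}
\emph{Sufficiency of (iii).} A consistent $\G$-valued estimator lies in $\G_{\delta_T}$ with probability tending to one, for some $\delta_T\to0$. Lemma~\ref{key} gives (\ref{score}) for $\mathcal{H}_T=\G_{\delta_T}$, and Lemma~\ref{reduce} gives (\ref{goal}).

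\emph{Necessity of (iii).} Suppose that (iii) fails. Then there are $a>0$, finite sets $\G^{(n)}\subset\G_{1/n}$ containing $f_v$, and probability measures $P_n$ such that
\begin{equation}\label{bad}
\E\max_{g\in\G^{(n)}}|G_{P_n}(g-f_v)|>a .
\end{equation}
We build one design that imitates each $P_n$ in turn.

For fixed $n$, the left side of (\ref{bad}) is weakly continuous in $P_n$. After smoothing by a Fej\'er kernel and applying the Fej\'er--Riesz theorem, we may thus assume that $\mathrm{d}P_n=|p(\omega)|^2\mathrm{d}\omega/2\pi$ for a real unit vector $\mathbf{p}$. Append $m\ge n$ zeros to $\mathbf{p}$, to form a block $\mathbf{b}_n$. The periodic repetition of $\mathbf{b}_n$ is a Grenander design. Its regression spectrum has the same Fourier coefficients as $P_n$ up to order $m$. For large $m$, this spectrum also satisfies (\ref{bad}), and we rename it $P_n$. Passing to a subsequence, we may assume that $P_n$ converges weakly.

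Let $\{x_t\}$ consist of $k_1$ copies of $\mathbf{b}_1$, then $k_2$ copies of $\mathbf{b}_2$, and so on. This is a Grenander design for any positive integers $k_n$. Indeed, $|x_t|\le1$, and $s_{1T}^2$ is within one of the number of completed blocks. This gives [Gren1] and [Gren2]. At a fixed lag $k$, each completed copy of $\mathbf{b}_n$ with $n\ge k$ contributes $\int\cos(k\omega)\,\mathrm{d}P_n$ to $\sum_tx_tx_{t+k}$, and the remaining terms have a bounded sum. So [Gren3] follows from the convergence of Ces\`aro means, and $\mathbf{R}(0)=1$.

Consider
\[
N_n=\max_{g\in\G^{(n)}}\left|G_{P_n}\!\left(f_u^{1/2}\,(1/g-1/f_v)\right)\right| .
\]
Near $f_v$ we have $f_u^{1/2}|1/g-1/g'|\ge c|g-g'|$ pointwise. By (\ref{bad}) and Lemma~\ref{gauss}(a,b), there is therefore an $a'>0$ such that $\E N_n\ge2a'$ for all large $n$. By Lemma~\ref{gauss}(c), $\mathrm{var}(N_n)\le Cn^{-2}$. After discarding finitely many $n$, we have $\mathbb{P}(N_n>a')>1/2$ for all $n$.

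Suppose that $k_1,\dots,k_{n-1}$ have been chosen. Continuing with $\mathbf{b}_n$ forever would give a Grenander design with spectrum $P_n$. By Lemma~\ref{fixed} for that design, we can choose $k_n$ so large that, at the end $T_n$ of the last copy of $\mathbf{b}_n$,
\[
\mathbb{P}\Big(\max_{g\in\G^{(n)}}|\w_{T_n}(g)-\w_{T_n}(f_v)|>a'\Big)>1/2
\]
in both domains. Take $\mathcal{H}_{T_n}=\G^{(n)}$, and $\mathcal{H}_T=\{f_v\}$ for all other $T$. Then (\ref{score}) fails, so (i) and (ii) fail by Lemma~\ref{reduce}.

\emph{Compact families.} A uniform Donsker class satisfies (iii) everywhere, by Lemma~\ref{gz} and the bound $\|\cdot\|_{L^2(P)}\le\|\cdot\|_\infty$. The converse is a uniform version of the theorem of It\^o and Nisio (1968) on the oscillation of Gaussian processes, and we prove it directly.

Assume (iii) everywhere, and fix $\epsilon>0$. Cover $\G$ by relatively open balls $\mathcal{B}_1,\dots,\mathcal{B}_m$, with centers $f_i$, such that $W(\mathcal{B}_i-f_i)\le\epsilon$. Put
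\[
\psi(\delta)=W\big(\{g-g':g,g'\in\G,\ \|g-g'\|_\infty\le\delta\}\big).
\]
For small $\delta$, each such pair $g,g'$ lies in a common ball, by Lebesgue's covering lemma. For any $P$, the supremum of $|G_P(g-g')|$ over such pairs in $\mathcal{B}_i$ has mean at most $2\epsilon$. By Lemma~\ref{gauss}(c), its standard deviation is at most $\delta$. Hence $\psi(\delta)\le2\epsilon+m\delta$. As $\epsilon$ was arbitrary, $\psi(\delta)\to0$.

Next, partition $\G$ into $m'$ cells of diameter at most $\delta_0$, and fix $P$ and $\delta$. From each ordered pair of cells, select one pair of functions within $L^2(P)$-distance $\delta$, if there is one. Comparing an arbitrary pair with the selected pair from the same cells gives
\[
\E\sup\big\{|G_P(g-g')|:g,g'\in\G,\ \|g-g'\|_{L^2(P)}\le\delta\big\}\le2\psi(\delta_0)+(m')^2\delta .
\]
Letting $\delta\to0$ and then $\delta_0\to0$ verifies the second condition of Lemma~\ref{gz}. Taking $\delta$ equal to the diameter of $\G$ verifies the first.
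\end{proof}

We now drop all restrictions on the working SDF, and also [Subg]. For a given design, call a positive sequence $\varepsilon_T\to0$ a \emph{sufficient rate} if (\ref{goal}) holds for all $\mathcal{C}_+$-valued estimators with $\mathbb{P}(\|\hat f_T-f_v\|_\infty\le\varepsilon_T)\to1$. With $\z$ running over the columns of $\Z_T$, define
\[
\ell_T=T^{1/2}\max_{\z}\int|z(\omega)|,\qquad\bar\ell_T=T^{-1/2}\max_{\z}\sum_{j=1}^T|z(\omega_j)| .
\]

\begin{thm}\label{rate}
Assume [Gren1]--[Gren4] and [Main1]--[Main3].
\begin{enumerate}
\item[(a)] In the frequency domain, $\varepsilon_T$ is a sufficient rate if and only if $\varepsilon_T\bar\ell_T\to0$.
\item[(b)] Assume also [Main4] and $\liminf\ell_T/\log T>0$. In the time domain, $\varepsilon_T$ is a sufficient rate if and only if $\varepsilon_T\ell_T\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{reduce}, we must decide when
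\[
D_T(\z)=\sup_{\mu\in\mathcal{C},\ \|\mu\|_\infty\le\varepsilon_T}\left|\bu_T^\top[\M_T(f_v+\mu)^{-1}-\M_T(f_v)^{-1}]\z\right|
\]
is $o_{\mathbb{P}}(1)$ for every column $\z$. We use the identity, valid for complex $\zeta$,
\begin{equation}\label{cosine}
\sum_{t=1}^T\big[\mathrm{Re}(\zeta e^{-\iota t\omega})\big]^2=\frac{T|\zeta|^2}{2}+\frac12\mathrm{Re}\Big(\zeta^2\sum_{t=1}^Te^{-2\iota t\omega}\Big).
\end{equation}

(a) The expression inside the supremum is the absolute value of
\[
\frac1T\sum_{j=1}^T\Big(\frac1{f_v+\mu}-\frac1{f_v}\Big)(\omega_j)\ \mathrm{Re}\big[z(\omega_j)\overline{u(\omega_j)}\big].
\]
The last factor is even in $\omega_j$, and the values of $\mu$ at the Fourier frequencies in $[0,\pi]$ can be chosen freely. So $D_T(\z)$ lies between constant multiples of $\varepsilon_TN$, where $N=T^{-1}\sum_j|\mathrm{Re}[z(\omega_j)\overline{u(\omega_j)}]|$.

For $\omega=\omega_j$ and $\zeta=z(\omega_j)$, the last term of (\ref{cosine}) vanishes, unless $\omega_j\in\pi\mathbb{Z}$, in which case $\zeta$ is real. Hence (\ref{cosine}) lies between $T|\zeta|^2/2$ and $T|\zeta|^2$. Lemma~\ref{moments}(a) gives $(\E N^2)^{1/2}\le C\bar\ell_T$ for every column, and $\E N\ge c\bar\ell_T$ for the column attaining $\bar\ell_T$. The Markov and Paley--Zygmund inequalities prove (a).

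(b) Write $\La=\La_T(f_v)$, $\mathbf{v}=\La^{-1}\z$, and $\mathbf{r}=\La^{-1}\bu_T$. The Fourier coefficients of $f_v(\omega)v(\omega)-z(\omega)$ vanish on $[T]$, and equal $\sum_t\eta_{s-t}v_t$ at $s\notin[T]$. Their absolute sum is at most $2\max_t|v_t|\sum_{i\ge1}i|\eta_i|$. We have $\max_t|v_t|\le\int|v|$. By Lemma~\ref{baxter}, we also have $\max_t|v_t|\le C\max_t|z_t|\le C\int|z|$. Therefore
\begin{equation}\label{l1}
c\int|z|\le\int|v|\le C\int|z| .
\end{equation}

For $\|\mu\|_\infty<\min f_v$, the Neumann series gives
\begin{equation}\label{neumann}
\bu_T^\top[\La_T(f_v+\mu)^{-1}-\La^{-1}]\z=\sum_{k\ge1}(-1)^k\,\mathbf{r}^\top\La_T(\mu)\big[\La^{-1}\La_T(\mu)\big]^{k-1}\mathbf{v}.
\end{equation}
For any $\y$, the transform of $\La^{-1}\La_T(\mu)\y$ is the integral of $K_T(\omega,\omega')\mu(\omega')y(\omega')$ over $\omega'$, with $K_T$ as in Lemma~\ref{baxter}. Let $\mathcal{K}$ be the integral operator with kernel $|K_T|$. By that lemma, its norm on $L^1$ is at most $C\log T\le C\ell_T$.

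For all $\mu$ with $\|\mu\|_\infty\le\varepsilon_T$ simultaneously, the $k$th term of (\ref{neumann}) is bounded in absolute value by $\varepsilon_T^k\int|r|\,\mathcal{K}^{k-1}|v|$. Since $\E|r(\omega)|^2\le CT$, this bound has mean at most $(C\varepsilon_T\ell_T)^k$, by (\ref{l1}). Thus $\varepsilon_T\ell_T\to0$ implies $\E D_T(\z)\to0$.

For the converse, let $\z$ attain $\ell_T$. The first term of (\ref{neumann}) is $-\int\mu\,\mathrm{Re}(v\bar r)$. Its supremum over $\mu$ is $\varepsilon_TN$, where now $N=\int|\mathrm{Re}(v\bar r)|$, and $\E N^2\le C\ell_T^2$. Where $|\sin\omega|\ge2/T$, the sum (\ref{cosine}) is at least $T|\zeta|^2/4$. The eigenvalues of $\La^{-1}$ are bounded below, so Lemma~\ref{moments}(a) gives $\E|\mathrm{Re}(v\bar r)|\ge cT^{1/2}|v|$ at these frequencies. The other frequencies have measure $O(1/T)$, and contribute $O(T^{-1/2})$ to $\int|v|$ by the Cauchy--Schwarz inequality. As $\ell_T\to\infty$, we get $\E N\ge c\ell_T$ for large $T$.

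Suppose that $\varepsilon_T\ell_T\not\to0$. Decreasing $\varepsilon_T$ decreases $D_T(\z)$, so along a subsequence we may assume that $\varepsilon_T\ell_T=a$, with $a>0$ as small as we like. By the Paley--Zygmund inequality, $\mathbb{P}(\varepsilon_TN\ge ca)\ge c$, where $c$ does not depend on $a$. The terms with $k\ge2$ have a total bound with mean at most $Ca^2$, and this bound exceeds $ca/2$ with probability at most $Ca$. For small $a$, it follows that $\mathbb{P}(D_T(\z)\ge ca/2)\ge c/2$.
\end{proof}

\section{Discussions and remarks}

\subsection{Notes regarding the tail assumption}

For independent and identically distributed errors, [Subg] is exactly the condition under which the time-domain criterion of Theorem~\ref{main} is correct.

\begin{prop}
Let $U_t=E_t$ be independent and identically distributed, with mean zero and finite variance, and suppose that [Subg] fails. Then some compact uniform Donsker class $\G\subset\mathcal{C}_+$ is not stable at $f_v=1$ for the time-domain estimator.
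\end{prop}

\begin{proof}
We construct a regressor with values in $\{0,1\}$ in stages, starting from $x_1=1$. At stage $n$, the values $x_1,\dots,x_m$ have been fixed, and $n$ of them equal one.

Let $V,V_1,V_2,\dots$ be independent copies of $E_1+\dots+E_n$. Then $V$ is not sub-Gaussian, because $\E e^{\lambda V}=(\E e^{\lambda E_1})^n$. So there is a $k\ge n+2$ with
\[
\mathbb{P}\Big(\max_{i\le k}|V_i|>4^n\sqrt{\log k}\Big)\ge1/2 .
\]
Otherwise, $\mathbb{P}(|V|>4^n\sqrt{\log k})\le1/k$ for all large $k$, which is a sub-Gaussian tail bound.

Set $T_n=2(k+1)m$, $x_t=0$ for $m<t\le T_n$, and $x_{T_n+1}=1$. With $a=2^{-n-1}(\log k)^{-1/2}$, let $\G^{(n)}$ consist of the functions
\[
g_j(\omega)=1+2a\cos(j\omega),\qquad j=(k+1+i)m,\quad i\in[k].
\]
The matrix $\La_{T_n}(g_j)$ couples each $t\le m$ with $t+j$, and couples neither of them with any other index. Inverting these $2\times2$ blocks gives
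\[
\De_{T_n}(g_j)=-an^{-1/2}\sum_{t\le m}x_tU_{t+j}.
\]
The $k$ sums are independent copies of $V$. Hence $\max_{\G^{(n)}}|\De_{T_n}|\ge2^{n-1}n^{-1/2}$ with probability at least $1/2$. The design is Grenander, since it has infinitely many ones and the gaps between them tend to infinity. Choosing the maximizer at $T=T_n$, and the constant $1$ otherwise, gives a consistent estimator for which (\ref{goal}) fails.

The family $\G=\{1\}\cup\bigcup_n\G^{(n)}$ is compact, and $1$ is its only accumulation point. We have $W(\G^{(n)}-1)\le2a\sqrt{2\log(2k)}\le C2^{-n}$, and $W$ is subadditive over unions. So (iii) holds everywhere. The last part of the proof of Theorem~\ref{main}, which does not involve the errors, shows that $\G$ is a uniform Donsker class.
\end{proof}

Sufficiently smooth families are stable with no tail assumption.

\begin{prop}\label{sobolev}
Assume [Main1] and [Main2], and let $f_v\in\G\subset\mathcal{C}_+$. Suppose that, for some $s>1/2$, the cosine coefficients $m_j$ of $g-f_v$ satisfy $\sum_{j\ge0}(1+j)^{2s}m_j^2\le C$ for all $g\in\G$ near $f_v$. Then $\G$ is stable at $f_v$ in both domains.
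\end{prop}

\begin{proof}
Fix $s'\in(1/2,s)$ and put $\phi_j(\omega)=(1+j)^{-s'}\cos(j\omega)$, so that $\sum_j\|\phi_j\|_\infty^2<\infty$. For $g\in\G_\delta$ we have $\sum_jm_j^2\le2\delta^2$. By H\"older's inequality, $g-f_v=\sum_jc_j\phi_j$ with $(\sum_jc_j^2)^{1/2}\le\epsilon=C\delta^{1-s'/s}$.

Expand as in (\ref{neumann}), with $\M=\M_T(f_v)$. By the Cauchy--Schwarz inequality, the $k$th term is bounded, uniformly in $g\in\G_\delta$, by
\[
\epsilon^k\Big(\sum_{j_1,\dots,j_k}\big[\bu_T^\top\M^{-1}\M_T(\phi_{j_1})\M^{-1}\cdots\M_T(\phi_{j_k})\M^{-1}\z\big]^2\Big)^{1/2}.
\]
By Lemma~\ref{moments}(a), this has mean at most $(C\epsilon)^k$. Summing over $k$ gives (\ref{score}) for $\mathcal{H}_T=\G_{\delta_T}$, whenever $\delta_T\to0$.
\end{proof}

\subsection{Particular working families}

\begin{cor}\label{holder}
Assume [Main1] and [Main2]. Let $\G$ consist of all $g\in\mathcal{C}$ with $1/2\le g\le2$ and $|g(\omega)-g(\omega')|\le|\omega-\omega'|^\alpha$, where $0<\alpha\le1$. In either domain, $\G$ is stable at all of its points if and only if $\alpha>1/2$.
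\end{cor}

\begin{proof}
A H\"older ball of order $\alpha$ is bounded in each Sobolev norm of order $s<\alpha$, so Proposition~\ref{sobolev} covers $\alpha>1/2$. For $\alpha\le1/2$, take $m\ge2$ equally spaced points of $[0,\pi]$, including the endpoints. Consider the piecewise linear functions with values $1\pm cm^{-1/2}$ at these points. They belong to $\G$ for a small $c$ that does not depend on $m$. If $P$ is uniform on the $m$ points, then $\E\max_g|G_P(g-1)|=c\sqrt{2/\pi}$. So (iii) fails at $f_v=1$.
\end{proof}

If the inverses $\La_T(g)^{-1}$ have a bandwidth $N$ common to all $T$ and $g$, then each $g$ is an autoregressive SDF, and $1/g$ is a cosine polynomial of degree at most $N$. Proposition~\ref{sobolev} then applies with $s=1$. This confirms the conjecture of Nguyen (2019) in the case of a common bandwidth. Bandedness is not what matters, however. The same proposition covers every family on which the sum in [Main4] is bounded.

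Under [Subg], no smoothness in $\omega$ beyond continuity is needed. By Dudley's entropy bound, (iii) holds whenever the square root of the $L^2(P)$ metric entropy of $\G$ has an integrable bound that does not depend on $P$. This covers families of uniformly bounded variation, such as bounded monotone or unimodal SDFs (van der Vaart and Wellner, 1996, Cor.~2.2.8 and Thm.~2.7.5). It also covers the image of a bounded Euclidean set under any H\"older continuous map into $\mathcal{C}_+$.

A continuous parametrization alone is not enough. Join the functions in the proof of Corollary~\ref{holder} successively by line segments, in order of increasing $m$. The result is a continuous one-parameter family that ends at the constant $1$ and is not stable there.

\subsection{Further comments regarding the two domains}

On a compact uniform Donsker class, the two estimators agree asymptotically however the working SDF is chosen, consistently or not.

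\begin{cor}
Assume [Gren1]--[Gren4], [Main1], and [Subg]. If $\G\subset\mathcal{C}_+$ is a compact uniform Donsker class, then $\sup_{g\in\G}\|\bS_T[\tilde\be_T(g)-\bar\be_T(g)]\|\to0$ in probability.
\end{cor}

\begin{proof}
For a column $\z$ of $\Z_T$, put $\mathbf{h}_T(g)=[\La_T(g)^{-1}-\Ga_T(g)^{-1}]\z$. This is Lipschitz in $g$, uniformly in $T$. So $\rho_T=\sup_\G\|\mathbf{h}_T\|\to0$, by (\ref{equiv}) and compactness.

Cover $\G$ by $m$ balls with $W(\mathcal{B}_i-f_i)\le\epsilon$. By (\ref{width}), $\sup_{\mathcal{B}_i}|\bxi^\top\mathbf{h}_T|$ has mean at most $C\epsilon+\rho_T$, and its standard deviation is at most $\rho_T$. Hence $\E\sup_\G|\bxi^\top\mathbf{h}_T|\le C\epsilon+(m+1)\rho_T$. By Lemma~\ref{moments}(b), the two versions of $\w_T$ differ by $o_{\mathbb{P}}(1)$, uniformly on $\G$. The two versions of $\Q_T$ differ uniformly by $o(1)$, and $\sup_\G\|\w_T\|=O_{\mathbb{P}}(1)$ by Lemma~\ref{key}.
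\end{proof}

For unrestricted working SDFs, the agreement breaks down. Consider regressors of the form $t^k\cos(\lambda t+\phi)$, with integers $k\ge0$. Summation by parts gives $\ell_T\le C\log T$. Hardy's inequality $\sum_{j=0}^{T-1}|z_{T-j}|/(j+1)\le\pi\int|z|$ gives $\ell_T\ge c\log T$. By Theorem~\ref{rate}(b), the sufficient rates in the time domain are exactly those with $\varepsilon_T=o(1/\log T)$.

For $x_t=1$, on the other hand, $\bar\ell_T=1$, and $\bar\be_T(g)$ is the sample mean for every $g$. So even for a mean with independent normal errors, a uniformly consistent $\hat f_T$ can change the limit law of the time-domain estimator while leaving the frequency-domain estimator untouched.

Our negative results concern the least favorable consistent estimator. A particular $\hat f_T$ may satisfy (\ref{goal}) on an unstable family, or at a slower rate. The theorems show that a proof of this must use more about $\hat f_T$ than its range and its accuracy.

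\section*{Appendix}

We collect here the auxiliary facts used above. References for those not proved follow the last lemma.

\begin{lem}\label{gauss}
Let $(X_i)$ and $(X'_i)$ be finite, centered Gaussian families.
\begin{enumerate}
\item[(a)] If $\E(X_i-X_j)^2\le\E(X'_i-X'_j)^2$ for all $i,j$, then $\E\max_iX_i\le\E\max_iX'_i$.
\item[(b)] If some $X_i$ is zero, then $\E\max_i|X_i|\le2\,\E\max_iX_i$.
\item[(c)] $\mathrm{var}(\max_i|X_i|)\le\max_i\mathrm{var}(X_i)$. This extends to countable families whose supremum has finite mean.
\end{enumerate}
\end{lem}

\begin{lem}\label{maurer}
For a finite set $\mathcal{Y}\subset\mathbb{R}^T$, put $\gamma(\mathcal{Y})=\E\max_{\y\in\mathcal{Y}}\bxi^\top\y$, and let $D$ be its diameter. Let $\mathcal{F}$ be a finite set of $L$-Lipschitz maps from $\mathcal{Y}$ to $\mathbb{R}^T$, and put
\[
R=\max_{\y\ne\y'}\ \E\max_{F\in\mathcal{F}}\frac{\bxi^\top[F(\y)-F(\y')]}{\|\y-\y'\|}.
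\]
There is an absolute constant $K$ such that, for any $\y_0\in\mathcal{Y}$,
\[
\gamma\big(\{F(\y):F\in\mathcal{F},\ \y\in\mathcal{Y}\}\big)\le K\big(L\gamma(\mathcal{Y})+DR\big)+\gamma\big(\{F(\y_0):F\in\mathcal{F}\}\big).
\]
\end{lem}

\begin{lem}\label{gz}
A compact set $\G$ of continuous functions on $[0,\pi]$ is a uniform Donsker class if and only if $W(\G)<\infty$ and
\[
\lim_{\delta\to0}\ \sup_P\ \E\sup\big\{|G_P(g-g')|:g,g'\in\G,\ \|g-g'\|_{L^2(P)}\le\delta\big\}=0 .
\]
\end{lem}

\begin{lem}\label{moments}
Assume [Main1].
\begin{enumerate}
\item[(a)] Under [Main2], $c\|\y\|\le\E|\y^\top\bu_T|\le(\E|\y^\top\bu_T|^2)^{1/2}\le C\|\y\|$ for all $\y\in\mathbb{R}^T$.
\item[(b)] Under [Subg], $\E\sup_{\y\in\mathcal{Y}}|\y^\top\bu_T|\le C\,\E\sup_{\y\in\mathcal{Y}}|\y^\top\bxi|$ for all $\mathcal{Y}\subset\mathbb{R}^T$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\y^\top\bu_T=\sum_ka_kE_k$. Then $\sigma^2\sum_ka_k^2=\y^\top\La_T(f_u)\y$ lies between $c\|\y\|^2$ and $C\|\y\|^2$. The Marcinkiewicz--Zygmund and Jensen inequalities give
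\[
\E\Big|\sum_ka_kE_k\Big|\ge c\,\E\Big(\sum_ka_k^2E_k^2\Big)^{1/2}\ge c\Big(\sum_ka_k^2(\E|E_k|)^2\Big)^{1/2},
\]
and $\inf_k\E|E_k|>0$ by [Main2]. This proves (a).

Under [Subg], $\E\exp(\y^\top\bu_T)\le\exp(C\|\y\|^2)$ for all $\y$. Part (b) is then Talagrand's comparison theorem: a centered process with sub-Gaussian increments in the metric of a Gaussian process has expected supremum at most a constant times that of the Gaussian process.
\end{proof}

\begin{lem}\label{baxter}
Under [Main3] and [Main4], the absolute row sums of $\La_T(f_v)^{-1}$ are bounded uniformly in $T$. Moreover, $K_T(\omega,\omega')=\sum_{s,t}[\La_T(f_v)^{-1}]_{st}\,e^{\iota(s\omega-t\omega')}$ satisfies
\[
|K_T(\omega,\omega')|\le C\min\big\{T,\ |e^{\iota\omega}-e^{\iota\omega'}|^{-1}\big\}.
\]
\end{lem}

\begin{proof}[Proof of the second assertion]
Let $\varphi_k$ be the orthonormal polynomials on the unit circle for the weight $f_v$. The coefficient vector of $\varphi_k$ is the last column of $\La_{k+1}(f_v)^{-1}$, divided by the square root of its last entry. That entry is at least $1/\max f_v$. By the first assertion, $|\varphi_k|\le C$ on the circle, uniformly in $k$. Now $|K_T(\omega,\omega')|=|\sum_{k<T}\varphi_k(e^{\iota\omega})\overline{\varphi_k(e^{\iota\omega'})}|\le CT$. By the Christoffel--Darboux formula, the same sum is at most $2\|\varphi_T\|_\infty^2/|e^{\iota\omega}-e^{\iota\omega'}|$.
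\end{proof}

Lemma~\ref{gauss}(a) is the Sudakov--Fernique inequality (Vershynin, 2018, Sec.~7.2). Part (b) follows from symmetry, and part (c) from the Gaussian Poincar\'e inequality. Lemma~\ref{maurer} is the chain rule of Maurer (2016). Lemma~\ref{gz} is the characterization of Gin\'e and Zinn (1991), whose measurability condition holds because $\G$ is separable in the supremum norm. For Talagrand's comparison theorem, see Vershynin (2018, Sec.~8.6). The first assertion of Lemma~\ref{baxter} follows from Baxter (1963), and is Corollary~1 of Nguyen (2019).

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Amemiya, T. (1973). Generalized least squares with an estimated autocovariance matrix. \emph{Econometrica}, 41, 723--732.

Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. \emph{Econometrica}, 62, 43--72.

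Bai, J., Choi, S. H., \& Liao, Y. (2021). Feasible generalized least squares for panel data with cross-sectional and serial correlations. \emph{Empirical Economics}, 60, 309--326.

Baxter, G. (1963). A norm inequality for a ``finite-section'' Wiener--Hopf equation. \emph{Illinois Journal of Mathematics}, 7, 97--103.

Brandenburg, L. H. (1975). On identifying the maximal ideals in Banach algebras. \emph{Journal of Mathematical Analysis and Applications}, 50, 489--510.

Dahlhaus, R. (1988). Empirical spectral processes and their applications to time series analysis. \emph{Stochastic Processes and their Applications}, 30, 69--83.

Gin\'e, E., \& Zinn, J. (1991). Gaussian characterization of uniform Donsker classes of functions. \emph{Annals of Probability}, 19, 758--782.

Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. \emph{Annals of Mathematical Statistics}, 25, 252--272.

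Gr\"ochenig, K., \& Klotz, A. (2013). Norm-controlled inversion in smooth Banach algebras, I. \emph{Journal of the London Mathematical Society}, 88, 49--64.

Hannan, E. J. (1973). Central limit theorems for time series regression. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 26, 157--170.

Hidalgo, J., \& Robinson, P. M. (2002). Adapting to unknown disturbance autocorrelation in regression with long memory. \emph{Econometrica}, 70, 1545--1581.

Ing, C.-K., Chiou, H.-T., \& Guo, M. (2016). Estimation of inverse autocovariance matrices for long memory processes. \emph{Bernoulli}, 22, 1301--1330.

It\^o, K., \& Nisio, M. (1968). On the oscillation functions of Gaussian processes. \emph{Mathematica Scandinavica}, 22, 209--223.

Kapetanios, G., \& Psaradakis, Z. (2016). Semiparametric sieve-type generalized least squares inference. \emph{Econometric Reviews}, 35, 951--985.

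Maurer, A. (2016). A chain rule for the expected suprema of Gaussian processes. \emph{Theoretical Computer Science}, 650, 109--122.

Nguyen, H. D. (2019). Asymptotic normality of the time-domain generalized least squares estimator for linear regression models. arXiv:1902.03347.

Robinson, P. M. (1991). Automatic frequency domain inference on semiparametric and nonparametric models. \emph{Econometrica}, 59, 1329--1363.

van der Vaart, A. W., \& Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\endgroup
\end{document}
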